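# Global Iteration Bounds for the SQP-Method in Linearly Constrained Poisson and Logit Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kredler proved that Newton's method with quadratic subproblems and Armijo steps converges globally, and ultimately quadratically, for uniformly convex, nondegenerate likelihood problems with linear constraints. We analyze the same algorithm for Poisson, binomial and multinomial models with natural link. We need neither these hypotheses nor the existence of the ML-estimate. For $p$ parameters and a fixed Armijo constant, every iteration reduces the log-likelihood gap $\Delta$ by at least a constant times $\min\{\Delta,p\}\ln(1+\kappa p)/(\kappa p)^2$. The condition number $\kappa$ is always finite. For integer data it is at most the largest subdeterminant of the joint design and constraint matrix. The one-step estimate is sharp up to a constant factor. If the ML-estimate exists, we also bound the index from which convergence is quadratic. For zero offsets, homogeneous constraints and starting point zero, this index is polynomial in $\kappa$, $p$ and the sample size. Finally, any iteration bound depending only on $\kappa$, $p$, the initial gap and the accuracy must grow at least like $\sqrt\kappa$ and like $p/\ln p$.

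**Key Words:** Generalized linear models (GLM), restricted ML-estimation, SQP-method, iteration complexity, separation, circuits, total unimodularity.

## 1 Restricted ML-estimation for Discrete Responses

Log-linear and logit models are usually fitted by Newton's method with step halving. Under linear restrictions on the parameters, the search direction comes from a quadratic program. We ask how many iterations this unmodified method needs.

Consider $T$ independent observations and a parameter $x\in\mathbb R^p$. Up to a constant, a *Poisson* observation $y_t\ge0$ with covariate $z_t\in\mathbb R^p$ and offset $o_t$ has negative log-likelihood

$$F_t(x)=\mu_t(x)-y_tz_t^Tx,\qquad \mu_t(x)=\exp(o_t+z_t^Tx).\tag{1}$$

A *multinomial* observation $y_t\in\{1,\dots,K_t\}$ gives

$$F_t(x)=-\ln\pi_{ty_t}(x),\qquad \pi_{tk}(x)=\frac{\exp(o_{tk}+z_{tk}^Tx)}{\sum_l\exp(o_{tl}+z_{tl}^Tx)}.\tag{2}$$

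Logistic regression is the case $K_t=2$, and grouped responses are treated as repeated observations. Both types may occur in one model. The function $F=\sum_tF_t$ is convex and bounded below, and our problem is

$$F^*=\inf\{F(x)\mid x\in R\},\qquad R=\{x\mid Ax\le b\}\neq\emptyset.\tag{3}$$

We call $\Delta(x)=F(x)-F^*$ the *gap*. Separated data or zero counts may prevent the infimum from being attained; see [Albert & Anderson (1984)] and [Correia et al. (2019)].

Let $B$ be the matrix whose rows $r_i^T$ are the $z_t^T$ of the Poisson observations and the differences $(z_{tk}-z_{tl})^T$, $k<l$, of the multinomial observations. Then $F$ depends on $x$ only through $Bx$. Its gradient $g(x)$ lies in the row space of $B$, and its Hessian is

$$G(x)=\sum_iw_i(x)\,r_ir_i^T,\tag{4}$$

where each weight $w_i>0$ is either $\mu_t$ or $\pi_{tk}\pi_{tl}$.

[Kredler (1996), Theorem 2.8] proves global convergence of the SQP-method when the objective is uniformly convex on the feasible part of the level set. His Theorem 2.13 gives a quadratic rate if, in addition, the active constraints are linearly independent, strict complementarity holds and the Hessian is Lipschitz. Neither theorem bounds the number of iterations. The two conditions on the constraints are known to be unnecessary, cf. [Lee, Sun & Saunders (2014)]. For regularized variants, error bounds near an existing solution can replace uniform convexity; see [Yue, Zhou & So (2019)] and [Lee & Wright (2026)].

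Normal and Gamma likelihoods with natural link are self-concordant. Damped Newton methods then have iteration bounds in terms of the initial gap; see [Nesterov & Nemirovskii (1994)] and [Tran-Dinh et al. (2015)]. The functions (1) and (2) are only quasi-self-concordant, a property introduced by [Bach (2010)]. The global bounds for this class involve the diameter $D$ of the level set, measured on the scale of the linear predictors, or a similar distance. For damped Newton steps, [Karimireddy et al. (2018)] obtain $O(e^{2D}\ln(1/\varepsilon))$ iterations. Trust regions or regularization reduce the factor $e^{2D}$ to $D$, and acceleration reduces it to about $D^{2/3}$; see that paper, [Cohen et al. (2017)], [Carmon et al. (2020)] and [Doikov (2023)].

However, $D$ is infinite if the ML-estimate does not exist. It is also not controlled by the design and the gap: for $F(x)=e^{-x}+e^{x-L}$, $L>0$, and $x_0=0$, the gap is below $1$ while $D=L$.

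We replace $D$ by an algebraic condition number $\kappa$. For a fixed Armijo constant and $0<\varepsilon\le 1/2$, Kredler's algorithm reaches gap $\varepsilon$ in

$$O\!\left(\frac{\kappa^2p}{\ln(1+\kappa p)}\Big(\Delta(x_0)+p\ln\frac p\varepsilon\Big)\right)\tag{5}$$

iterations on every problem (3). The number $\kappa$ does not depend on $x_0$, $b$ or the offsets. It equals $1$ for Bradley–Terry models, Rasch models and two-way main-effects tables, also under order restrictions. To our knowledge, no polynomial bound was known for the unmodified method in these models, even without constraints.

For continuous covariates $\kappa$ can be very large. Interior-point methods can depend only logarithmically on condition numbers, as [Bürgisser et al. (2020)] show for geometric programs, and we do not claim to improve on those methods.

Section 2 proves (5) and locates the start of the quadratic phase. Section 3 gives models with small $\kappa$ and the lower bounds.

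## 2 SQP-Algorithm, Iteration Bounds

Put

$$M=\begin{pmatrix}B\\A\end{pmatrix},\qquad \|v\|=\max_i|r_i^Tv|.$$

We exclude the trivial case $B=0$. Since $F$ and $R$ are invariant under translations in $\ker M$, we may delete dependent columns and assume $\operatorname{rank}M=p$. The matrix $B$ may have smaller rank, in which case $\|\cdot\|$ is a seminorm.

If every fitted distribution degenerates to a point, the gradient tends to an element of the finite set

$$V=\Big\{\sum_{t\text{ mult.}}(z_{tk_t}-z_{ty_t})-\sum_{t\text{ Poisson}}y_tz_t\ \Big|\ 1\le k_t\le K_t\Big\}.$$

**Def. 2.1 (Circuits, Condition Number)**

*A vector $c\ne0$ is a **circuit** if the rows of $M$ orthogonal to $c$ have rank $p-1$. It is **proper** if $Bc\neq0$. Proper circuits are always scaled so that the smallest nonzero number among all $|r_i^Tc|$ and all $|\hat g^Tc|$, $\hat g\in V$, equals $1$. The **condition number** is*

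$$\kappa=\max\{\|c\|\mid c\text{ is a proper circuit}\}.$$

There are finitely many circuit directions, so $1\le\kappa<\infty$. An invertible linear change of parameters leaves $\kappa$ unchanged. The definition adapts the circuit imbalance of linear programming, cf. [Ekbatani et al. (2021)], by including $V$ in the scaling.

The following decomposition is classical; see [Rockafellar (1969)]. Part (c) is the superadditivity used in separable convex integer programming by [Murota et al. (2004)] and [Hemmecke et al. (2011)].

**Lemma 2.2 (Conformal Decomposition)**

*Every $v\in\mathbb R^p$ is a sum $\sum_k\alpha_kc_k$ of at most $p$ circuits with $\alpha_k>0$, such that each nonzero component of $Mc_k$ has the sign of the corresponding component of $Mv$. Moreover:*

*(a) If $x,\,x-v\in R$ and $0\le\alpha_k'\le\alpha_k$, then $x-\sum_k\alpha_k'c_k\in R$.*

*(b) $c_k^TG(x)c_l\ge0$ for all $k,l$ and all $x$.*

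*(c) $F(x)-F(x-v)\le\sum_k\big(F(x)-F(x-\alpha_kc_k)\big)$ for all $x$.*

**Proof:**

The vectors with the stated sign property form a polyhedral cone containing $v$. It is pointed because $\operatorname{rank}M=p$, and its extreme rays are circuits. Carathéodory's theorem gives the decomposition.

Each component of $A\sum_k\alpha_k'c_k$ lies between $0$ and the corresponding component of $Av$, which proves (a). Statement (b) follows from (4).

For (c), let $a=\alpha_kc_k$ and $u=\sum_{l<k}\alpha_lc_l$. By (b),

$$F(x-u-a)-F(x-u)-F(x-a)+F(x)=\int_0^1\!\!\int_0^1a^TG(x-\tau a-\tau'u)\,u\;d\tau\,d\tau'\ge0.$$

Thus $F(x-u)-F(x-u-a)\le F(x)-F(x-a)$. Now sum over $k$. □

Next we recall the quasi-self-concordance estimate of [Bach (2010)] in the form needed here.

**Lemma 2.3 (Variation of the Hessian)**

*For all $x$ and $v$,*

$$e^{-\|v\|}G(x)\preceq G(x+v)\preceq e^{\|v\|}G(x).\tag{6}$$

**Proof:**

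Passing from $x$ to $x+v$ multiplies each $\mu_t$ and each $\pi_{tk}$ by at most $e^{\|v\|}$. Observation $t$ contributes either $\mu_t(z_t^Tu)^2$ or $\min_\xi\sum_k\pi_{tk}(z_{tk}^Tu-\xi)^2$ to $u^TGu$. This gives the upper bound. Exchanging the two points gives the lower bound. □

Our substitute for uniform convexity is the next lemma. It rests on the familiar fact that a discrete random variable with small variance has its mean very close to one of its values.

**Lemma 2.4 (Slope and Curvature)**

*For every proper circuit $c$ and every $x\in\mathbb R^p$,*

$$|g(x)^Tc|\le\tfrac12\quad\Longrightarrow\quad|g(x)^Tc|\le2\,c^TG(x)c.\tag{7}$$

**Proof:**

We choose the categories $k_t$, and thereby $\hat g\in V$, so that $|g(x)^Tc-\hat g^Tc|\le2c^TG(x)c$.

A Poisson observation contributes $\mu_tz_t^Tc$ to this difference. Since $|z_t^Tc|$ is zero or at least $1$, the contribution has modulus at most $\mu_t(z_t^Tc)^2$.

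For a multinomial observation, let $X$ take the value $z_{tk}^Tc$ with probability $\pi_{tk}$. The observation contributes $\mathbb EX-z_{tk_t}^Tc$ to the difference and $\operatorname{Var}X$ to $c^TG(x)c$. If $\mathbb EX$ is a value of $X$, choose a category with that value. Otherwise there are adjacent values $\xi<\mathbb EX<\xi'$, and

$$0\le\mathbb E\big[(X-\xi)(X-\xi')\big]=\operatorname{Var}X-(\mathbb EX-\xi)(\xi'-\mathbb EX).$$

By the scaling of $c$ we have $\xi'-\xi\ge1$. One of the last two factors is therefore at least $\frac12$, so the other is at most $2\operatorname{Var}X$. Choose $k_t$ accordingly.

Summation over $t$ gives the asserted bound. Finally, $\hat g^Tc$ is zero or has modulus at least $1$. In both cases $|g(x)^Tc|\le\frac12$ implies $|g(x)^Tc|\le|g(x)^Tc-\hat g^Tc|$. □

### 2.1 The Global Rate

We restate the method of [Kredler (1996)]. Since $B$ may be rank deficient, any solution of the subproblem is allowed. The algorithm uses neither the circuits nor $\kappa$.

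**Algorithm SQP**

**Step 0:** Take $x_0\in R$ and $0<\delta<\frac12$. Set $j=0$.

**Step 1:** With $g_j=g(x_j)$ and $G_j=G(x_j)$, find a solution $s_j$ of

$$\min_s\{Q_j(s)\mid x_j-s\in R\},\qquad Q_j(s)=-g_j^Ts+\tfrac12s^TG_js.\tag{8}$$

Put $d_j=g_j^Ts_j$. Stop if $d_j=0$.

**Step 2:** Let $\sigma_j$ be the largest $\sigma\in\{1,\frac12,\frac14,\dots\}$ with

$$F(x_j)-F(x_j-\sigma s_j)\ge\delta\sigma d_j.\tag{9}$$

**Step 3:** Set $x_{j+1}=x_j-\sigma_js_j$, increase $j$ by one and return to Step 1.

The function $Q_j$ is a strictly convex quadratic in $Bs$, and $Bs$ ranges over a nonempty polyhedron. Hence (8) is solvable. Its optimality condition is

$$(g_j-G_js_j)^T(s_j-s)\ge0\qquad\text{whenever }x_j-s\in R.\tag{10}$$

Taking $s=0$ in (10), and using $d_j\ge-Q_j(s_j)$, we get

$$d_j\ge s_j^TG_js_j,\qquad d_j\ge-Q_j(s)\quad\text{whenever }x_j-s\in R.\tag{11}$$

If $B$ has full column rank, $d_j=0$ is thus equivalent to Kredler's test $s_j=0$. We write $\Delta_j=\Delta(x_j)$ and omit the index $j$ in the proofs where possible.

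The first estimate is related to the weight-independent bounds for weighted least squares of [Stewart (1989)] and [Todd (1990)]. Here the working residuals of the least squares problem are unbounded, and Lemma 2.4 compensates for this.

**Lemma 2.5 (Length of the Search Direction)**

$$\|s_j\|\le2\kappa\,(p+d_j).$$

**Proof:**

Decompose $s=\sum_k\alpha_kc_k$ by Lemma 2.2 and put $\gamma_k=g^Tc_k$. By part (a), $s-\alpha_kc_k$ is feasible in (8). Hence (10) and part (b) give

$$\gamma_k\ge s^TGc_k\ge\alpha_k\,c_k^TGc_k\ge0.$$

Let $c_k$ be proper, so that $c_k^TGc_k>0$. If $\gamma_k\le\frac12$, then (7) yields $\alpha_k\le2$. Otherwise $\alpha_k\le2\alpha_k\gamma_k$. Since $\sum_k\alpha_k\gamma_k=d$, the coefficients of the proper circuits sum to at most $2p+2d$. These circuits satisfy $\|c_k\|\le\kappa$, and the others satisfy $\|c_k\|=0$. □

**Lemma 2.6 (Predicted Decrease)**

$$d_j\ge\frac{\min\{\Delta_j,p\}}{4\kappa p}.$$

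**Proof:**

We may assume $\Delta(x)>0$. Take any $x'\in R$ with $F(x')<F(x)$ and decompose $x-x'$. By Lemma 2.2(c), one of the terms, say $\beta c$, satisfies

$$\Gamma:=F(x)-F(x-\beta c)\ge\frac{F(x)-F(x')}{p}>0.$$

In particular, $c$ is proper. Put

$$\varphi(\alpha)=F(x-\alpha c),\qquad\gamma=-\varphi'(0)>0,\qquad h=\varphi''(0)>0.$$

Lemma 2.2(a) and (11) give $d\ge\gamma\alpha-\frac12h\alpha^2$ for $0\le\alpha\le\beta$. We show that $d\ge\min\{\Gamma,1\}/(4\kappa)$. The lemma then follows by letting $F(x')\to F^*$.

If $\beta\le\gamma/h$, convexity gives $d\ge\gamma\beta/2\ge\Gamma/2$. So assume $\beta>\gamma/h$, which implies $d\ge\gamma^2/(2h)$.

*Case 1: $u:=\kappa\gamma/h\le1$.* By (6), $\varphi''(\alpha)\ge he^{-\kappa\alpha}$ for $\alpha\geq0$. Integrating twice and putting $\tau=\kappa\beta$, we obtain

$$\Gamma\le\frac h{\kappa^2}\big(1-e^{-\tau}-(1-u)\tau\big).$$

The supremum of the bracket over $\tau\ge0$ is $u+(1-u)\ln(1-u)\le u^2$, where $0\ln0=0$. Hence $\Gamma\le\gamma^2/h\le2d$.

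*Case 2: $\kappa\gamma>h$.* Now $d\ge\gamma/(2\kappa)$, which suffices if $\gamma>\frac12$. Let $\gamma\le\frac12$, and let $\alpha^*$ minimize $\varphi$ on $[0,\beta]$. On $[0,\alpha^*]$ we have $-\frac12\le\varphi'\le0$, so (7) gives $-\varphi'\le2\varphi''$ on this whole interval. Therefore

$$\Gamma\le\int_0^{\alpha^*}-\varphi'(\alpha)\,d\alpha\le2\big(\varphi'(\alpha^*)-\varphi'(0)\big)\le2\gamma\le4\kappa d.\qquad\square$$

In particular, the algorithm stops only at an optimal point. If it stops, we continue the sequence $\{x_j\}$ as a constant.

The quantity $\ln(1+a)/a$ in the next lemma is the explicit stepsize of [Sun & Tran-Dinh (2019)].

**Lemma 2.7 (Stepsize)**

*Let $d_j>0$ and $a=\|s_j\|$. Then $a>0$ and $\sigma_j\ge\ln(1+a)/(2a)$. If $a\le1-2\delta$, then $\sigma_j=1$.*

**Proof:**

We have $a>0$ because $g$ lies in the row space of $B$. From (6), (11) and the inequality $e^u-1-u\le\frac u2(e^u-1)$ for $u\geq0$,

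$$F(x)-F(x-\sigma s)\ge\sigma d-d\,\frac{e^{\sigma a}-1-\sigma a}{a^2}\ge\sigma d\Big(1-\frac{e^{\sigma a}-1}{2a}\Big).\tag{12}$$

For $0<\sigma\le\ln(1+a)/a$ the last bracket is at least $\frac12$, so (9) holds. Since $\ln(1+a)/a\le1$, halving loses at most a factor $2$.

If $a\le1-2\delta$, then $e^a-1\le a+a^2$. The bracket at $\sigma=1$ is then at least $(1-a)/2\ge\delta$. □

Let $f(x)$ be the vector of all fitted values $\mu_t(x)$ and $\pi_{tk}(x)$. Square roots of vectors are taken componentwise.

**Theorem 2.8 (Global Rate)**

*For every problem (3) built from (1) and (2), and every $x_0\in R$, Algorithm SQP satisfies*

$$\Delta_j-\Delta_{j+1}\ge\frac{\min\{\Delta_j,p\}}{\Lambda},\qquad\Lambda:=\frac{20\,\kappa^2p^2}{\delta\ln(1+2\kappa p)},\tag{13}$$

*and*

$$\Delta_j\le p\,\exp\Big(\frac{\Delta_0}p-\frac j\Lambda\Big)\tag{14}$$

*for all $j\ge0$. The fitted values converge to a limit $\bar f$ independent of $x_0$, and*

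$$\Big\|\sqrt{f(x_j)}-\sqrt{\bar f}\,\Big\|_2^2\le\Delta_j.$$

**Proof:**

We may assume $d_j>0$. The function $\ln(1+a)/a$ is decreasing. Hence (9) and Lemmas 2.5 and 2.7 yield

$$\Delta_j-\Delta_{j+1}\ge\delta d_j\,\frac{\ln\big(1+2\kappa(p+d_j)\big)}{4\kappa(p+d_j)}\ge\frac{\delta\ln(1+2\kappa p)}{4\kappa}\cdot\frac{d_j}{p+d_j}.$$

The last fraction increases with $d_j$, and the lower bound for $d_j$ in Lemma 2.6 is at most $p/4$. Thus

$$\frac{d_j}{p+d_j}\ge\frac4{5p}\cdot\frac{\min\{\Delta_j,p\}}{4\kappa p},$$

which proves (13).

For $\Delta>0$ put $\Phi(\Delta)=\int_p^\Delta d\tau/\min\{\tau,p\}$. By (13), $\Phi(\Delta_j)$ falls by at least $1/\Lambda$ per iteration while the gap stays positive. Since $\ln(\Delta/p)\le\Phi(\Delta)\le\Delta/p$, we get (14).

Finally, let $x,x'\in R$ and consider $F(x)+F(x')-2F(\frac{x+x'}2)$, which is at most $\Delta(x)+\Delta(x')$. With primes denoting values at $x'$, a Poisson observation contributes $(\sqrt{\mu_t}-\sqrt{\mu_t'})^2$ to this expression. A multinomial observation contributes

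$$-2\ln\sum_k\sqrt{\pi_{tk}\pi_{tk}'}\ \ge\ \sum_k\Big(\sqrt{\pi_{tk}}-\sqrt{\pi_{tk}'}\Big)^2.$$

Therefore $\|\sqrt{f(x)}-\sqrt{f(x')}\|_2^2\le\Delta(x)+\Delta(x')$. So $f$ converges to one and the same limit along all minimizing sequences. Letting $\Delta(x')\to0$ gives the last assertion. □

Bound (5) follows from (14). If the ML-estimate does not exist, $\bar f$ is the extended ML-estimate of the means.

### 2.2 Start of the Quadratic Phase

Without a minimizer the rate need not be better than linear, as $F(x)=e^x$ shows. Suppose now that (3) has a solution $\bar x$, and put

$$\bar w=\min_iw_i(\bar x)>0,\qquad E(x)=\Big(\frac{(x-\bar x)^TG(\bar x)(x-\bar x)}{\bar w}\Big)^{1/2}.$$

By (4), $\|x-\bar x\|\le E(x)$. The contraction argument below is the standard one for proximal Newton methods. The new part is the explicit index $j_0$. We write $\ln^+=\max\{\ln,0\}$.

**Theorem 2.9 (Quadratic Convergence)**

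*Suppose that the infimum in (3) is attained, and let*

$$j_0=\left\lceil\Lambda\Big(\frac{\Delta_0}p+\ln^+\frac{48\,p}{(1-2\delta)^2\,\bar w}\Big)\right\rceil.\tag{15}$$

*Every step with index $j\ge j_0$ has $\sigma_j=1$ and satisfies $E(x_{j+1})\le2E(x_j)^2$. Moreover,*

$$\|x_{j_0+k}-\bar x\|\le2^{-2^k}\qquad\text{for all }k\ge0.\tag{16}$$

**Proof:**

Let $\rho=(1-2\delta)/4$ and $j\ge j_0$. Write $v=x_j-\bar x$ and $E=E(x_j)$. From $g(\bar x)^Tv\ge0$ and (6),

$$\Delta_j\ge\bar wE^2\int_0^1(1-\tau)e^{-\tau E}\,d\tau=\bar w\,(e^{-E}-1+E).$$

The right side increases strictly with $E$ and is at least $\bar w\rho^2/3$ at $E=\rho$. By (14) and (15), $\Delta_j\le\bar w\rho^2/3$. Hence $E\le\rho\le\frac14$.

Put $v^+=v-s_j$ and $\hat G=\int_0^1G(\bar x+\tau v)\,d\tau$, so that $g_j-g(\bar x)=\hat Gv$. Adding (10) with $s=v$ to the inequality $g(\bar x)^Tv^+\ge0$ gives

$$(v^+)^TG_jv^+\le(v^+)^T(G_j-\hat G)v.$$

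By (6), $\pm(G_j-\hat G)\preceq(e^E-1)G_j$. Therefore

$$\big((v^+)^TG_jv^+\big)^{1/2}\le(e^E-1)\big(v^TG_jv\big)^{1/2}.$$

We use (6) again to replace $G_j$ by $G(\bar x)$ on both sides and obtain

$$E(x_j-s_j)\le e^E(e^E-1)E\le2E^2.$$

It follows that $\|s_j\|\le E+2E^2\le1-2\delta$, and Lemma 2.7 gives $\sigma_j=1$. Since $2E(x_{j_0})\le\frac12$, induction yields (16). □

For homogeneous restrictions, such as order restrictions, and zero offsets, the unknown $\bar w$ can be eliminated. Related bounds on the size of minimizers of unconstrained geometric programs appear in [Bürgisser et al. (2020)]. We measure the sample size by

$$n=\max\Big\{3,\ \sum_{t\text{ Poisson}}(1+y_t)+\sum_{t\text{ mult.}}K_t\Big\}.$$

**Corollary 2.10 (A Priori Bound)**

*Let all offsets vanish, and let $b=0$ and $x_0=0$. Then $\Delta_0\le n\ln n$. If a solution $\bar x$ exists, then $\|\bar x\|\le\kappa p\ln(\kappa n)$ and, for fixed $\delta$,*

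$$j_0=O\big(\kappa^2p\,(n+\kappa p^2)\ln(\kappa n)\big).\tag{17}$$

**Proof:**

The difference $F_t(0)-\inf F_t$ is at most $1-y_t+y_t\ln y_t$ in case (1) and at most $\ln K_t$ in case (2). Hence $\Delta_0\le n\ln n$.

Decompose $\bar x$ by Lemma 2.2, and let $\alpha c$ be a term with $c$ proper. All circuits in the decomposition satisfy $Ac_k\le0$. Thus $\bar x+\tau c\in R$ for $\tau\ge-\alpha$, and so $g(\bar x)^Tc=0$. Lemma 2.2(b) then gives

$$g(\alpha c)^Tc\le g(\bar x)^Tc=0.$$

Suppose that $\alpha>\ln(\kappa n)$, so in particular $\alpha>1$. We derive the contradiction $g(\alpha c)^Tc>0$.

First assume that $z_t^Tc>0$ for some Poisson observation. It contributes at least $e^\alpha-\kappa y_t$ to $g(\alpha c)^Tc$. Every other Poisson observation contributes at least $-\kappa(1+y_t)$, and every multinomial observation at least $-\kappa$. Hence $g(\alpha c)^Tc\ge e^\alpha-\kappa n>0$.

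Otherwise, let $\hat g\in V$ correspond to categories $k_t$ maximizing $z_{tk}^Tc$. As $\tau$ goes from $0$ to $\infty$, the slope $g(\bar x+\tau c)^Tc$ increases strictly from $0$ to $\hat g^Tc$. By the scaling of $c$, therefore, $\hat g^Tc\ge1$. The difference $\hat g^Tc-g(\alpha c)^Tc$ is a sum of at most $n$ terms. Each is at most $ue^{-\alpha u}$, where $u=-z_t^Tc$ or $u=(z_{tk_t}-z_{tk})^Tc$. Since $u=0$ or $u\ge1$, each term is at most $e^{-\alpha}$. Hence $g(\alpha c)^Tc\ge1-ne^{-\alpha}>0$.

Thus $\alpha\le\ln(\kappa n)$ for every proper term, which bounds $\|\bar x\|$. Finally $\bar w\ge n^{-2}e^{-2\|\bar x\|}$, so $\ln(1/\bar w)\le4\kappa p\ln(\kappa n)$. Substitution in (15) gives (17). □

**Remark:**

1. Lemma 2.6 provides a stopping test that remains valid under separation. If $d_j<1/(4\kappa)$, then $\Delta_j\le4\kappa p\,d_j$.

2. The bound (17) is polynomial in the counts themselves, not in their number of digits. All our bounds count exactly solved subproblems (8).

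## 3 Well-Conditioned GLM's and Worst Cases

### 3.1 Integer Designs

**Lemma 3.1 (Subdeterminants)**

*Let $M$ and the Poisson counts be integer. Then $\kappa$ is at most the largest absolute value of a $p\times p$ minor of $M$. In particular, $\kappa=1$ if $M$ is totally unimodular. If $M$ becomes totally unimodular after deleting $q$ columns whose entries have modulus at most $L\ge1$, then $\kappa\le(pL)^q$.*

**Proof:**

A proper circuit $c$ is orthogonal to $p-1$ independent rows of $M$, so it is parallel to their cofactor vector $\tilde c\in\mathbb Z^p$. Each $r_i^T\tilde c$ is zero or, up to sign, a $p\times p$ minor of $M$. All $\hat g^T\tilde c$ with $\hat g\in V$ are integers. The scaling in Def. 2.1 therefore divides $\tilde c$ by a number of modulus at least $1$. The last assertion follows by expanding a minor along the $q$ columns. □

A matrix with entries $0,\pm1$ is totally unimodular if every row contains at most one $+1$ and at most one $-1$. This covers the matrix $B$ of the following models:

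- Bradley–Terry and Plackett–Luce models;
- the Rasch model;
- two-way log-linear main-effects models with arbitrary offsets and structural zeros, after changing the sign of the column effects.

Bounds on single effects and order restrictions within a factor have rows of the same form. In all these cases $\kappa=1$. By (5), $O(p\Delta_0+p^2\ln(p/\varepsilon))$ iterations suffice, whether or not the ML-estimate exists.

As a further example, take the ship damage data analyzed in [Kredler (1996)], with the logarithm of the service time as an offset, as in [McCullagh & Nelder (1983)]. Ship type and construction period form a two-way layout, and the period of operation adds one $0/1$ column. Thus $p=9$ and $\kappa\le9$ under any order restrictions on the construction periods. This holds for all counts, all service times and any coding of the factors.

### 3.2 Lower Bounds

[Karimireddy et al. (2018)] observed that one Newton step with line search can remove an arbitrarily small fraction of a very large gap. We now show that (13) has the right order, both for small and for large gaps.

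The examples are unconstrained Poisson problems with integer data and $x_0=0$. They apply to every *admissible* stepsize rule, meaning that $0<\sigma_j\le1$ and $F(x_{j+1})\le F(x_j)$. The Armijo rule is admissible.

**Theorem 3.2 (Sharpness of the One-Step Estimate)**

*Let $k\ge1$ and $q\ge2$ be integers. There are problems with $\kappa=k$ for which every admissible step satisfies*

$$\Delta_0-\Delta_1\le270\,\frac{\ln(\kappa p)}{(\kappa p)^2}\,\min\{\Delta_0,p\}.\tag{18}$$

*One can take either $p=2q$ and any prescribed $\Delta_0\in(0,p]$, or $p=2q+1$ and $\Delta_0$ arbitrarily large.*

**Proof:**

For $u,v\in\mathbb R^q$ let

$$F(u,v)=\sum_ie^{-u_i}+\frac1k\,e^{-k\sum_iu_i}+\frac1{kq}\sum_ie^{-v_i}+\frac1{k^3q^2}\,e^{k\sum_iv_i}.$$

All counts are zero, so $V=\{0\}$. Up to sign, the circuits are the unit vectors and the differences of two unit vectors within one block. Hence $\kappa=k$. Also $q\le\Delta_0\le F(0)\le3q$.

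By symmetry, the Newton displacement $-s_0$ is constant on each block. The $u$-block contributes $4q^2/(q+kq^2)\le4/k$ to $d_0$. On the $v$-block the displacement is $\frac12(1-\frac1{kq})\ge\frac14$, and the contribution to $d_0$ is at most $1/(2k)$. So $d_0\le5/k$.

After an admissible step, the last term of $F$ is at most $F(0)$, and in particular at most $8q$. This gives

$$e^{\sigma_0kq/4}\le(2kq)^3,\qquad\text{that is,}\qquad\sigma_0\le\frac{12\ln(2kq)}{kq}.\tag{19}$$

By convexity and $\Delta_0\ge q$,

$$\Delta_0-\Delta_1\le\sigma_0d_0\le\frac{60\ln(2kq)}{k^2q}\le240\,\frac{\ln(\kappa p)}{(\kappa p)^2}\,\Delta_0.$$

Multiplying $F$ by a positive constant only shifts the offsets. It changes neither the direction nor the admissible steps, so $\Delta_0$ can be prescribed.

For large gaps, add one variable $\xi$ and the terms $k^{-1}e^{-k\xi}+e^{\xi-L}-\xi$, where $L\ge p+1$, to the unscaled $F$. They correspond to two Poisson observations with counts $0$ and $1$, and $\kappa$ remains $k$. Comparing $\xi=0$ with $\xi=L$ shows that $\Delta_0\ge L-1\ge p$.

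The displacement of $\xi$ lies in $[0,2/k]$ and adds at most $4/k$ to $d_0$. The new terms sum to at most $2$ before the step and to at least $-2$ after it. Hence the term containing $e^{k\sum v_i}$ is at most $3q+4\le8q$ after the step, and (19) still holds. Thus $\Delta_0-\Delta_1\le108\ln(2kq)/(k^2q)$. Since $p\le\frac52q$, this implies (18). □

Slow progress can also persist over many steps.

**Theorem 3.3 (Number of Iterations)**

*For all integers $k,q\ge1$ there are problems with $\Delta_0\le2$ such that, under every admissible stepsize rule:*

*(a) $p=2$, $\kappa=k$, $T=k+2$, and $\Delta_j>\frac13$ for all $j<\sqrt k/6$;*

*(b) $p=2q$, $\kappa=1$, $T=3q$, and $\Delta_j>\frac13$ for all $j<q/(6\ln q+15)$.*

**Proof:**

Both problems have the form

$$F(u,v)=\frac1q\sum_{l=1}^qe^{-u_l}+\sum_{i=1}^qe^{\ell_i},\qquad\ell_i=\psi_i(S)-v_i,\qquad S=\sum_lu_l,$$

with $q=1$ in (a). Here $e^{\psi_i(S)}$ is a polynomial in $e^S$ with positive coefficients, so $\psi_i$ is increasing and convex. The function $F$ is a Poisson objective with zero counts and positive definite Hessian, and $F^*=0$. Our choices of $\psi_i$ will give $F(0)\le2$.

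By symmetry all $u_l$ have a common value $t_j$ at iteration $j$, and $S_j=qt_j$. Consider a displacement $\tau$ of $t$ and displacements $\nu_i$ of $v_i$, and put $\zeta_i=q\tau\psi_i'(S_j)-\nu_i$. The quadratic model is

$$e^{-t_j}\big(-\tau+\tfrac12\tau^2\big)+\sum_ie^{\ell_i}\big(\zeta_i+\tfrac12\zeta_i^2+\tfrac12q^2\tau^2\psi_i''(S_j)\big).$$

It is minimized by $\zeta_i=-1$ and

$$\tau_j=\Big(1+q^2e^{t_j}\sum_ie^{\ell_i}\psi_i''(S_j)\Big)^{-1}\in(0,1].\tag{20}$$

Thus $t_{j+1}=t_j+\sigma_j\tau_j$, and every $v_i$ increases. In step $j$ the quantity $\ell_i$ changes by $D_{ij}-\sigma_j$, where

$$D_{ij}=\psi_i(S_{j+1})-\psi_i(S_j)-\psi_i'(S_j)(S_{j+1}-S_j)\ge0.$$

As long as $t_j\le1$, we have $\Delta_j\ge e^{-1}>\frac13$. Let $N$ be the first index with $t_N>1$; if there is none, we are done. Then $t_N\le2$. Descent keeps $\ell_i\le\ln2$, so for every $i$

$$\sum_{j<N}D_{ij}\le\ln2-\psi_i(0)+\sum_{j<N}\sigma_j.\tag{21}$$

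(a) Take $\psi_1(S)=k\ln\frac{1+e^S}2$. The rows of $B$ are $(-1,0)$ and $(l,-1)$ for $0\le l\le k$. Lemma 3.1 and the circuit $(1,0)^T$ show that $\kappa=k$. On $[0,2]$ we have $\psi_1''\ge k/10$. The Cauchy–Schwarz inequality and (21) yield

$$\frac k{20N}\le\frac k{20}\sum_{j<N}(t_{j+1}-t_j)^2\le\ln2+N\le1.7\,N.$$

Hence $N\ge\sqrt k/6$.

(b) Take $\psi_i(S)=\ln\eta+\ln(1+e^{S-i})$ with $\eta=1/(3q^3)$. The matrix $B$ arises from an all-ones matrix by appending signed unit columns and rows. It is therefore totally unimodular, and $\kappa=1$.

Since $v_i\ge0$, we have $e^{\ell_i}\psi_i''\le\eta$. By (20), $\tau_j\ge\frac12$ for $j<N$, so $\sum_{j<N}\sigma_j\le2t_N\le4$. Now (21) gives

$$D_{ij}\le\ln(6q^3)+4\qquad\text{for all }i\text{ and all }j<N.$$

Given $j<N$, choose $i=\max\{1,\lceil S_j\rceil\}\le q$. Then $S_j\le i\le S_j+1$ and $\psi_i'(S_j)\le\frac12$. Consequently

$$D_{ij}\ge\tfrac12(S_{j+1}-S_j)-1-\ln2.$$

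The two bounds imply $S_{j+1}-S_j\le6\ln q+15$. As $S_0=0$ and $S_N>q$, the claim follows. □

## 4 Conclusion

For Poisson, binomial and multinomial models with natural link, Kredler's algorithm needs no regularity assumption to converge with an explicit global rate. It uses no trust region, no regularization and no preliminary test for separation. When the ML-estimate exists, full steps and quadratic convergence begin no later than the index (15). The proofs rely on the discreteness of the response through Lemma 2.4 and do not cover arbitrary uniformly convex objectives.

For fixed $\delta$, Theorems 2.8 and 3.2 determine the worst decrease in one iteration up to a constant factor. The total number of iterations is known less precisely. Reducing the gap from at most $2$ to $\frac13$ takes $O((\kappa p)^2/\ln(1+\kappa p))$ iterations, while the examples require only $\Omega(\sqrt\kappa)$ and $\Omega(p/\ln p)$. Polynomial dependence on both parameters is thus unavoidable in a bound of this form, but the exact exponents remain open.
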